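# The order cost of nested interpolation points in frequency-weighted $\mathcal H_2$-pseudo-optimal model order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a frequency-weighted $\mathcal H_2$-pseudo-optimal reduced model cannot increase when interpolation points are appended. We ask how many points of a single sequence are needed to come within a factor $M>1$ of the optimal order-$r$ error, for each $r$ below the system order $n$. Standard online bidding strategies give a sequence that needs fewer than $4r$ points. They give another whose overhead, averaged over $r$ on a logarithmic scale, is at most $\mathrm e+o(1)$ as $n\to\infty$. We prove that, for worst-case weights, both constants are sharp already for single-input single-output systems. The constant $\mathrm e$ is sharp for every fixed $M$, as is shown by $1/(s+1)^n$ with an explicit minimum-phase weight. In this example, any fixed overhead below $\mathrm e$ loses a factor exponential in $n$ in accuracy at some order. The constant $4$ is sharp in the limit $M\to1$. The lower bounds hold however the points are selected.

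**Keywords:** frequency-weighted, lower bound, model reduction, nested interpolation, pseudo-optimal.

## 1. Introduction

Model order reduction (MOR) replaces a dynamical system by a reduced-order model (ROM) with fewer states. In frequency-weighted MOR, the error is filtered by a weight that specifies where accuracy matters (Enns, 1984). The order needed for a given accuracy is seldom known beforehand, so it is attractive to enlarge a ROM gradually without discarding earlier work.

First-order conditions for the weighted $\mathcal H_2$ problem were derived by Halevi (1992) and expressed as interpolation conditions by Breiten et al. (2015). The associated iterations, like their unweighted predecessor (Gugercin et al., 2008), treat one order at a time. Pseudo-optimal methods instead fix the poles at the mirror images of the interpolation points and optimize the residues. This permits cumulative reduction (Panzer et al., 2013; Wolf, 2014).

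Zulfiqar et al. (2019) extended pseudo-optimal reduction to input and output weights with the algorithms I-POWI and O-POWI. In their Section 3.4, they show that the error decays monotonically when the interpolation data are nested. They note that this gives no rate of decay, and they propose the optimized selection of nested data as future work. We have not found a published bound on how well such a selection can perform.

The closest results known to us concern incremental clustering. Chrobak et al. (2008) showed that nested facility sets can match the optimal $k$-median cost with a size overhead of $4$, or of $\mathrm e$ in expectation, and that both constants are optimal. Their lower bounds use a metric space with one customer for each tuple of facilities. A scalar transfer function offers no comparable freedom, so these bounds do not transfer directly.

In this paper, we show that a frequency weight can force the same constants with one input and one output. Let $M>1$ be the factor by which the error may exceed the optimal error.

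- For every fixed $M$, the best guarantee on the logarithmic mean of the order overhead tends to $\mathrm e$ as the system order grows (Theorems 1 and 2).
- The best guarantee on the largest overhead lies between $\mathrm e$ and $4$ for every $M$, and it tends to $4$ as $M\to1$ (Theorems 1–3).

The upper bounds are direct applications of known bidding strategies. Our contribution is the two lower-bound constructions. In both, the weight forces an accurate ROM to have many poles in a particular frequency range, and those poles stop being useful at higher accuracy.

## 2. Preliminaries

Let $G(s)$ be a real, stable, proper single-input single-output (SISO) system of McMillan degree $n\ge2$. Let $V(s)\not\equiv0$ be a real, stable, proper weight. Scalar input and output weights can be multiplied together, so one weight suffices. The error of a ROM $H$ is $\|(G-H)V\|$, where

$$\|f\|^2=\frac1{2\pi}\int_{-\infty}^{\infty}|f(j\omega)|^2\,d\omega .$$

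For $f\in\mathcal H_2$ and $a>0$, we use the standard relations

$$f(a)=\Big\langle f,\frac1{s+a}\Big\rangle,\qquad \Big\|\frac1{s+a}\Big\|=\frac1{\sqrt{2a}},\qquad |f(a)|\le\frac{\|f\|}{\sqrt{2a}}. \tag{2.1}$$

### 2.1 I-POWI (Zulfiqar et al., 2019)

Let $\sigma_1,\sigma_2,\dots$ be points in the open right half-plane, with repetitions allowed. The ROM generated from the first $k$ points has the form

$$H(s)=\frac{p(s)}{\prod_{i=1}^k(s+\sigma_i)},\qquad \deg p\le k, \tag{2.2}$$

with $H(\infty)=G(\infty)$. I-POWI enforces the first-order condition for the output matrix. The squared error is a convex quadratic function of that matrix, so the ROM minimizes the error among all such $H$. We denote this minimum by $E_k$. Complex coefficients are allowed, which makes $E_k$ defined for every $k\ge0$.

Let $\varepsilon_r$ be the infimum of the error over all real stable ROMs of order at most $r$ with $H(\infty)=G(\infty)$. Then $\varepsilon_r>0$ for $r<n$. Otherwise, by (2.1), ROMs of order at most $r$ would converge to $G$ near a point of the right half-plane where $V\ne0$. The Hankel matrix of the nonconstant Taylor coefficients of $G$ at that point would then have rank at most $r$, rather than $n$.

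For a tolerance factor $M>1$, define

$$\kappa(r)=\min\{k:\ E_k\le M\varepsilon_r\},$$

with $\min\emptyset=\infty$. The function $\kappa$ is nondecreasing. The largest and the mean *overhead* of the sequence are

$$\rho_{\max}=\max_{1\le r<n}\frac{\kappa(r)}r,\qquad
\rho_{\rm mean}=\Big(\sum_{r=1}^{n-1}\frac1r\Big)^{-1}\sum_{r=1}^{n-1}\frac1r\cdot\frac{\kappa(r)}{r}.$$

The mean gives approximately equal weight to each decade of orders, and $\rho_{\rm mean}\le\rho_{\max}$.

### 2.2 Online Bidding (Chrobak et al., 2008)

In online bidding, increasing bids are submitted until one reaches an unknown threshold, and all the submitted bids are paid. Doubling the bids costs at most $4$ times the threshold. Randomly shifted powers of $\mathrm e$ cost at most $\mathrm e$ times the threshold in expectation. Neither constant can be reduced.

We borrow these strategies, the harmonic weighting in the randomized lower bound of Chrobak et al., and the recurrence argument for the deterministic lower bound, which they credit to Y. Azar. Each step that we need is proved below.

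## 3. Main Work

We first construct nested points that attain the upper bounds. We then develop an estimate for locating the poles of a ROM and apply it to two examples.

### 3.1 Attainable Overheads

For $b<n$, choose a real stable ROM $H_b$ of order at most $b$ with $H_b(\infty)=G(\infty)$ and error at most $M\varepsilon_b$. For $b\ge n$, set $H_b=G$.

**Algorithm 1: Nested points from bids**

***Input:*** Integers $1\le b_0<b_1<\cdots$ and the ROMs $H_{b_t}$.

***Output:*** Interpolation points $\sigma_1,\sigma_2,\dots$

(i) Start with an empty list.

(ii) For $t=0,1,\dots$, append the negatives of the poles of $H_{b_t}$, with multiplicity.

The list is closed under conjugation after each step, so the corresponding ROMs are real.

**Theorem 1:** For every $G$, $V$, and $M>1$, the following statements hold for Algorithm 1.

(i) If $b_t=2^t$, then $\rho_{\max}<4$.

(ii) If $b_t=\lceil \mathrm e^t\rceil$, then $\rho_{\rm mean}\le \mathrm e+6/\ln n$.

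(iii) If $b_t=\lfloor \mathrm e^{t+\xi}\rfloor$ with $\xi$ uniform on $[0,1)$, then $\mathbb E\,\kappa(r)\le \mathrm e\,r$ for every $r$.

**Proof:** Let $t$ be the first index with $b_t\ge r$. Once its points have been appended, $H_{b_t}$ has the form (2.2), and its error is at most $M\varepsilon_r$. Hence $\kappa(r)\le b_0+\dots+b_t$.

(i) This sum is $2^{t+1}-1<4r$.

(ii) We have $\sum_{r>b}r^{-2}\le1/b$ and $b_t/b_{t-1}\le \mathrm e+\mathrm e^{1-t}$. Therefore

$$\sum_{r<n}\frac{\kappa(r)}{r^2}\le\frac{\pi^2}6+\sum_{t\ge1:\ b_{t-1}<n}\frac{b_t}{b_{t-1}}
\le\frac{\pi^2}6+\mathrm e(\ln n+1)+\frac{\mathrm e}{\mathrm e-1}\le \mathrm e\ln n+6 .$$

Divide by $\sum_{r<n}1/r\ge\ln n$.

(iii) For the first $t$ with $b_t\ge r$, we have $\mathrm e^{t+\xi}=r\mathrm e^{\xi'}$ with $\xi'$ uniform on $[0,1)$. The sum of the bids is at most $r\mathrm e^{\xi'}\mathrm e/(\mathrm e-1)$, whose expectation is $\mathrm e\,r$. ∎

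### 3.2 The Bode Asymptote

Consider a rational function

$$f(s)=g\,\frac{\prod_{\nu=1}^{d'}(s-z_\nu)}{\prod_{i=1}^{d}(s+\sigma_i)},\qquad g\ne0,\quad d'\le d,\quad \operatorname{Re}\sigma_i>0,$$

where common factors are allowed. Its asymptotic Bode magnitude plot, as a function of $t=\ln\omega$, is

$$B_f(t)=\ln|g|+\sum_\nu\max(t,\ln|z_\nu|)-\sum_i\max(t,\ln|\sigma_i|).$$

This function is piecewise linear with integer slopes. The slope increases by one at each zero and decreases by one at each pole. The following elementary estimates hold however lightly damped the poles and zeros are.

**Lemma 1:** For every $u=\mathrm e^t$,

(i) $\ln|f(u)|\le B_f(t)+d$;

(ii) $\displaystyle\int_u^{2u}|f(j\omega)|^2d\omega\ge u\exp\big(2B_f(t)-8d\big)$.

**Proof:** (i) Use $|u-z_\nu|\le2\max(u,|z_\nu|)$ and $|u+\sigma_i|\ge\max(u,|\sigma_i|)$.

(ii) On $[u,2u]$, each pole satisfies $|j\omega+\sigma_i|\le3\max(u,|\sigma_i|)$. A zero with $|z|\ge3u$ satisfies $|j\omega-z|\ge|z|/3$. For a zero with $|z|<3u$,

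$$\frac1u\int_u^{2u}\ln|j\omega-z|\,d\omega\ge\frac1u\int_{-u/2}^{u/2}\ln|x|\,dx=\ln\frac u{2\mathrm e}\ge\ln\frac{\max(u,|z|)}{6\mathrm e}.$$

Thus the mean of $\ln|f(j\omega)|$ over $[u,2u]$ is at least $B_f(t)-d\ln(18\mathrm e)\ge B_f(t)-4d$. Jensen's inequality gives the claim. ∎

### 3.3 Sharpness of the Constant $\mathrm e$

Consider the system and the weight

$$G(s)=\frac1{(s+1)^n},\qquad V(s)=\frac{U(s)}{s+2^{-n}},\qquad U(s)=\Big(\frac{2s+2}{s+2}\Big)^n, \tag{3.1}$$

and put $\Delta=n\ln2$. The weight is a slow lag followed by $n$ identical lead sections. It is stable and minimum-phase. The lag asks the ROM to stay near $1$ up to as high a frequency as possible. The lead sections ask it to roll off afterwards by a factor of roughly $\mathrm e^{\Delta}$.

From $|U(j\omega)|^2=4^n\big(1-3/(4+\omega^2)\big)^n$, we obtain

$$1\le|U(j\omega)|\le2^n,\qquad |U(j\omega)|\le2\ \text{ if } |\omega|\le\tfrac1n,\qquad |U(j\omega)|\ge2^{n-1}\ \text{ if } |\omega|\ge n. \tag{3.2}$$

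The second bound uses $|U(j\omega)|^2\le(1+\omega^2)^n$. The third uses Bernoulli's inequality and $3n/(4+n^2)\le3/4$. Moreover, $|GU|\le1$ on the imaginary axis, and $U(a)\ge1$ for $a>0$.

**Lemma 2:** For (3.1) and $1\le r\le n$, we have $\varepsilon_r^2\le8rn\,\mathrm e^{\Delta/r}$.

**Proof:** Let $a=\mathrm e^{-\Delta/r}/n$ and $H(s)=(1+s/a)^{-r}$. Then $|H(j\omega)|\le1$ everywhere, and $|H(j\omega)|\le(an)^r=2^{-n}$ for $|\omega|\ge1/n$. By (3.2), $|(G-H)U|\le3$ on the imaginary axis.

For $|\omega|\le1/n$, the inequality $|1-(1+jx)^{-m}|\le m|x|$ gives

$$|(G-H)U|\le2(n+r/a)|\omega|\le4r|\omega|/a .$$

For $|\omega|\ge1/n$, the right-hand side exceeds $3$. Hence $|(G-H)V|\le\min(4r/a,\,3/|\omega|)$ for all $\omega$. Integration gives $\|(G-H)V\|^2\le24r/(\pi a)\le8r/a$. ∎

We now show that every ROM of comparable accuracy must produce its roll-off in a similar way. Define

$$y_i=\ln\frac n{|\sigma_i|}.$$

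When positive, $y_i$ is the logarithmic attenuation that the pole $-\sigma_i$ contributes to the Bode asymptote at frequency $n$. The next lemma says that almost all of the required attenuation $\Delta$ must come from poles with $y_i$ at most about $\Delta/r$.

**Lemma 3:** Consider (3.1). Let $0<\eta<1$, and suppose that

$$r\ge\frac3\eta,\qquad \ln(256M^2n^3)+\frac{20}\eta\le\frac{\eta\Delta}r. \tag{3.3}$$

If a ROM $H$ of the form (2.2) has error at most $M\varepsilon_r$, then

$$\sum_{i\le k:\ 0<y_i\le(1+\eta)\Delta/r}\frac{y_i}\Delta\ \ge\ 1-\eta-\eta\,\frac kr. \tag{3.4}$$

**Proof:** Set

$$\alpha=\frac{\mathrm e^{-\Delta/r}}{256M^2n^2},\qquad t_0=\ln\alpha,\qquad t_1=\ln n,\qquad Y=t_1-t_0,\qquad w=\frac{20}\eta .$$

Condition (3.3) implies $r<n$ and

$$w\le Y,\qquad Y+w\le(1+\eta)\Delta/r,\qquad \alpha\ge2^{-n}. \tag{3.5}$$

Since $\alpha\ge2^{-n}$, Lemma 2 gives

$$\Big\|\frac{(G-H)U}{s+\alpha}\Big\|\le M\varepsilon_r\le(32\alpha)^{-1/2}. \tag{3.6}$$

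We first bound $B_H$ from below at $t_0$. Applying (2.1) at $\alpha$ to (3.6) gives $|G(\alpha)-H(\alpha)|\le1/4$. Also $G(\alpha)\ge1-n\alpha\ge3/4$. Thus $|H(\alpha)|\ge1/2$, and Lemma 1(i) yields

$$B_H(t_0)\ge-k-1. \tag{3.7}$$

Next we bound $B_H$ from above. By (3.6) and $|GU|\le1$,

$$\Big\|\frac{HU}{s+\alpha}\Big\|\le(32\alpha)^{-1/2}+(2\alpha)^{-1/2}\le\alpha^{-1/2}.$$

On $[u,2u]$ with $u=\mathrm e^t$, we have $|j\omega+\alpha|^2\le5\max(u,\alpha)^2$. Restricting the norm integral to this interval and applying Lemma 1(ii) to $H$, we obtain

$$B_H(t)+\ln\min_{u\le\omega\le2u}|U(j\omega)|\le4k+\tfrac12\ln(10\pi)+\tfrac12|t-t_0| .$$

By (3.2), it follows that

$$B_H(t_0-w)\le4k+2+\frac w2,\qquad B_H(t_1)\le4k+3+\frac Y2-\Delta. \tag{3.8}$$

Now remove the downward corners of $B_H$ from $t_0-w$ onwards by defining

$$\chi(t)=B_H(t)+\sum_{i\le k:\ \ln|\sigma_i|\ge t_0-w}\max\big(0,\,t-\ln|\sigma_i|\big).$$

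The function $\chi$ is convex on $[t_0-w,\infty)$. It equals $B_H$ at $t_0-w$ and is at least $B_H$ at $t_0$. By (3.7) and (3.8), its chord over $[t_0-w,t_0]$ has slope at least $-(5k+3)/w-1/2$. Convexity therefore gives

$$\chi(t_1)\ge-k-1-Y\Big(\frac{5k+3}w+\frac12\Big).$$

Subtracting the bound on $B_H(t_1)$ and using $w\le Y$, we find

$$\sum_{i\le k:\ 0<y_i\le Y+w}y_i=\chi(t_1)-B_H(t_1)\ge\Delta-Y-(10k+7)\frac Yw .$$

Finally, $Y\le2\Delta/r$ gives $Y+7Y/w\le3\Delta/r\le\eta\Delta$ and $10kY/w\le\eta k\Delta/r$. Together with (3.5), this proves (3.4). ∎

**Theorem 2:** The following statements hold for the system and weight (3.1).

(i) There is an absolute constant $C$ such that, for all sufficiently large $n$, all $1<M\le n$, and every sequence of interpolation points,

$$\rho_{\max}\ge\rho_{\rm mean}\ge \mathrm e-C\,\frac{\ln\ln n}{\ln n}.$$

(ii) Let $0<c<\mathrm e$ and $r_0\ge1$. There is $\gamma>0$ such that, for all sufficiently large $n$, every sequence has an order $r$ with $r_0\le r<n$ and

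$$E_{\lfloor cr\rfloor}>\mathrm e^{\gamma n}\,\varepsilon_r .$$

**Proof:** Let $0<\eta<1$. Let $h_0<h_1$ and $N$ be integers such that $h_1\le\eta N$ and (3.3) holds for $h_0\le r\le h_1$. We first show that

$$S:=\sum_{r=h_0}^N\frac{\kappa(r)}{r^2}\ \ge\ c_\eta\ln\frac{h_1}{h_0},\qquad
c_\eta=(1-\eta)\Big(\eta+\frac{1+\eta}{\mathrm e(1-\eta)^2}\Big)^{-1}. \tag{3.9}$$

Note that $c_\eta=\mathrm e-O(\eta)$.

We may assume that $S$ is finite. For $1\le i\le\kappa(h_1)$, let $\tau_i$ be the least $r\ge h_0$ with $\kappa(r)\ge i$. Then $3/\eta\le\tau_i\le\eta N$. Since $\kappa$ is nondecreasing,

$$S\ge\sum_i\sum_{r=\tau_i}^N\frac1{r^2}\ge\sum_i\Big(\frac1{\tau_i}-\frac1{N+1}\Big)\ge(1-\eta)^2\sum_i\frac1{\tau_i-1}. \tag{3.10}$$

Apply (3.4) with $k=\kappa(r)$, divide by $r$, and sum over $h_0\le r\le h_1$. The $i$th point appears only if $y_i>0$ and $\tau_i\le r\le x_i$, where $x_i=(1+\eta)\Delta/y_i$. If it appears at all, its total contribution is at most

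$$\frac{1+\eta}{x_i}\,\ln\frac{x_i}{\tau_i-1}\le\frac{1+\eta}{\mathrm e\,(\tau_i-1)},$$

because $\ln z\le z/\mathrm e$. Combining this with (3.10) gives

$$(1-\eta)\ln\frac{h_1}{h_0}-\eta S\le\frac{1+\eta}{\mathrm e(1-\eta)^2}\,S,$$

which is (3.9).

(i) Put $L=\ln n$, and take

$$\eta=1/L,\qquad h_0=\lceil3L\rceil,\qquad h_1=\lfloor n/(50L^2)\rfloor,\qquad N=n-1 .$$

In the second condition of (3.3), the left-hand side is at most $6+25L$ and the right-hand side is at least $34L$. Thus (3.9) applies for large $n$ and gives $S\ge \mathrm eL-O(\ln L)$. Divide by $\sum_{r<n}1/r\le L+1$.

(ii) Fix $\eta$ with $c_\eta>c$, and fix an integer $h_0\ge\max(3/\eta,r_0)$. With $N=\lceil h_1/\eta\rceil$, we have $\sum_{r=h_0}^N1/r=\ln h_1+O(1)$ as $h_1\to\infty$. We can therefore fix $h_1$ so that

$$c_\eta\ln\frac{h_1}{h_0}>c\sum_{r=h_0}^N\frac1r .$$

Set $\gamma=\eta\ln2/(4h_1)$ and $M=\mathrm e^{\gamma n}$, so that $\ln M^2=\eta\Delta/(2h_1)$. For large $n$, condition (3.3) holds on $[h_0,h_1]$ and $N<n$. By (3.9), some $r\in[h_0,N]$ has $\kappa(r)>cr$, which is the assertion. ∎

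**Remark 1:** Taking expectations in (i) shows that every random sequence satisfies $\max_{r<n}\mathbb E\,\kappa(r)/r\ge \mathrm e-o(1)$ on this example. Hence the constant in Theorem 1(iii) is also sharp for every fixed $M$.

### 3.4 Sharpness of the Constant $4$

In (3.1), poles at different frequencies can share the task of attenuation. We now prevent this sharing by giving each order its own notch in the weight.

Fix an integer $h\ge2$, and let $\Lambda>1$ be a large parameter. For $l=1,\dots,h$, define

$$a_l=\Lambda^{2l},\qquad N_l(s)=\Big(\frac{(s+a_l)^2}{(s+a_l/\Lambda)(s+a_l\Lambda)}\Big)^l,\qquad \phi_l(s)=\frac{\sqrt{2a_l}}{s+a_l},$$

and set

$$V=\prod_{l=1}^hN_l,\qquad G=\sum_{l=1}^h2^l\,\frac{\phi_l}{N_l},\qquad T=\sum_{l=1}^h4^l,\qquad M=\sqrt{1+1/T}. \tag{3.11}$$

The weight is stable, minimum-phase, and biproper. The $l$th term of $G$ is stable and strictly proper, and it has order $2l+1$. Thus $n=h(h+2)>2h+1$.

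We call the region $a_l/\Lambda<|\sigma|<a_l\Lambda$ the $l$th *band*. The bands are disjoint and contain no poles of $V$.

**Lemma 4:** For fixed $h$ and sufficiently large $\Lambda$, the following holds for (3.11) and every $1\le q\le h$. If a ROM $H$ of the form (2.2) has $k\le4(2h+1)$ and error at most $M\varepsilon_{2q+1}$, then there is an $l\ge q$ such that the $l$th band contains at least $2l+1$ of the points $\sigma_1,\dots,\sigma_k$.

**Proof:** Throughout, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $H$.

We have $|N_i(j\omega)|\le1$. Also, $N_i(ja_l\omega)\to1$ for $i\ne l$ and $\omega\ne0$. Dominated convergence gives $\|\phi_lV/N_l-\phi_l\|=o(1)$. By (2.1), the $\phi_l$ have unit norm and pairwise inner products $o(1)$. Consequently,

$$\Big\|GV-\sum_l2^l\phi_l\Big\|=o(1). \tag{3.12}$$

Keeping only the $q$th term of $G$ shows that $\varepsilon_{2q+1}^2\le T-4^q+o(1)$. Hence, for large $\Lambda$,

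$$\|(G-H)V\|^2\le T-4^q+1+o(1)\le T-4^q/2. \tag{3.13}$$

In particular, $f=HV$ belongs to $\mathcal H_2$ and $\|f\|\le2\sqrt T+o(1)$.

Suppose that the $l$th band contains at most $2l$ of the points. We claim that $\langle f,\phi_l\rangle=o(1)$. This is trivial if $f=0$, so assume otherwise and put $\Phi(t)=B_f(t)+t/2$.

The slopes of $\Phi$ lie in $\mathbb Z+\tfrac12$. The zeros of $V$ raise the slope by $2l$ at $\ln a_l$, while all the poles in the band together lower it by at most $2l$. Within the band, every slope to the right of $\ln a_l$ is therefore at least as large as every slope to the left. Thus either all slopes on the right are at least $1/2$, or all slopes on the left are at most $-1/2$. At one of the two endpoints $t^*=\ln a_l\pm\ln\Lambda$, we obtain

$$\Phi(t^*)\ge\Phi(\ln a_l)+\tfrac12\ln\Lambda .$$

Let $d=k+h(h+1)$, which is bounded independently of $\Lambda$. Lemma 1 and (2.1) give

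$$\ln|\langle f,\phi_l\rangle|\le\Phi(\ln a_l)+d+1,\qquad \Phi(t^*)\le\ln\|f\|+4d+1 .$$

Therefore $|\langle f,\phi_l\rangle|\le \mathrm e^{5d+2}\Lambda^{-1/2}\|f\|=o(1)$, as claimed.

If every band with $l\ge q$ contained at most $2l$ points, then (3.12) and the asymptotic orthonormality of the $\phi_l$ would give

$$\|(G-H)V\|^2\ge\sum_{l\ge q}4^l-o(1)\ge T-4^q/3-o(1).$$

This contradicts (3.13). ∎

**Theorem 3:** Let $0<c<4$ and $r_0\ge1$. There are $h$ and $\Lambda$ such that, for the SISO system, the weight, and the factor $M>1$ in (3.11), every sequence of interpolation points has an order $r$ with $r_0\le r<n$ and

$$E_{\lfloor cr\rfloor}>M\varepsilon_r .$$

**Proof:** Choose positive integers $q_0$, $t_*$, and $h$, in this order, so that

$$2q_0+1\ge r_0,\qquad c':=c\Big(1+\frac2{2q_0+1}\Big)<4,\qquad 4\Big(\frac{c'}4\Big)^{t_*}\le1,\qquad 2h+1>4^{t_*}(2q_0+1).$$

Then choose $\Lambda$ as in Lemma 4.

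Suppose that $\kappa(2q+1)\le c(2q+1)$ for all $q_0\le q\le h$. For each such $q$, Lemma 4 provides a band $\ell(q)\ge q$ containing at least $2\ell(q)+1$ of the first $\kappa(2q+1)$ points.

Define $l_1=\ell(q_0)$, and define $l_{t+1}=\ell(l_t+1)$ as long as $l_t<h$. Put $b_t=2l_t+1$ and $S_t=b_1+\dots+b_t$. The selected bands are distinct, and $\kappa$ is nondecreasing. Hence

$$S_1\le\kappa(2q_0+1)\le4(2q_0+1),\qquad S_{t+1}\le\kappa(b_t+2)\le c'b_t .$$

In particular, $b_t\le S_t\le4^t(2q_0+1)<2h+1$ for $t\le t_*$, so $S_{t_*+1}$ is defined.

We have $S_2/S_1\le c'$. For $t\ge2$, the inequality $b_t=S_t-S_{t-1}\le S_t^2/(4S_{t-1})$ gives

$$\frac{S_{t+1}}{S_t}\le\frac{c'}4\cdot\frac{S_t}{S_{t-1}}.$$

It follows that $S_{t_*+1}/S_{t_*}\le4(c'/4)^{t_*}\le1$. This is impossible, because $S_t$ is strictly increasing. ∎

**Remark 2:** Lemmas 3 and 4 apply to every ROM of the form (2.2), and they use only upper bounds on $\varepsilon_r$. The lower bounds therefore persist if the feedthrough term is also optimized.

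**Remark 3:** The results extend to any fixed numbers of inputs and outputs. For the lower bounds, place $G$ in the $(1,1)$ entry of an otherwise zero system, and use the input weight $VI$. The optimal errors are unchanged. If the state matrix of a ROM has eigenvalues $-\sigma_1,\dots,-\sigma_k$, then its $(1,1)$ entry has the form (2.2). The bounds thus hold even if all tangential directions are chosen afresh at each order. For the upper bounds, stack the state equations of the ROMs $H_{b_t}$ and optimize the output matrix.

## 4. Illustrative Example

A simple sequence shows where the constant $\mathrm e$ comes from. For (3.1), take $\sigma_i=\mathrm e^{-\Delta/i}/n$. The ROM in Lemma 2 repeats the point $\sigma_r$ exactly $r$ times, and each copy supplies the attenuation $\Delta/r$ at frequency $1/n$.

A ROM built on the nested sequence can cancel its first $r-1$ poles, which are too slow, and use

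$$H(s)=\prod_{i=r}^{k}(1+s/\sigma_i)^{-1}.$$

Its attenuation is at least $\Delta\sum_{i=r}^k1/i$, which is at least $\Delta$ when $k=\lfloor \mathrm er\rfloor$. The calculation in Lemma 2 then gives $E_k^2\le8kn\,\mathrm e^{\Delta/r}$. This is within a factor $\mathrm e$ of the bound obtained there with $r$ poles.

**Discussion:** The lower bounds allow complete knowledge of the system and unlimited computation, but they have a definite scope.

- Both constructions use weights with a large dynamic range. They do not determine the constants for unweighted reduction.
- They concern methods whose poles are nested. They do not apply to projection methods whose poles move when points are appended.
- In Theorem 3, $M$ depends on $c$ and $r_0$ and is close to $1$. The errors being compared are of the same size as $\|GV\|$.

Theorem 1 is an existence result, since Algorithm 1 takes near-optimal ROMs as input.

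## 5. Conclusion

We have bounded what can be gained by optimizing nested interpolation points in frequency-weighted $\mathcal H_2$-pseudo-optimal MOR. For worst-case systems and weights, the optimal mean order overhead tends to $\mathrm e$ with the system order, whatever fixed loss of accuracy is allowed. The optimal guarantee on the largest overhead tends to $4$ as the allowed loss vanishes. Both limits already occur for SISO systems with real poles and minimum-phase weights. For a fixed $M>1$, the exact worst-case value of the largest overhead, which lies in $[\mathrm e,4]$, remains open.
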